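# How Many Measurements Can LiRE Save? A Sharp Threshold for Gaussian Designs at Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error-correction module LiRE of Mehrabi and Tchamkerten reduces, in simulations, the number of measurements that Orthogonal Matching Pursuit (OMP) needs for support recovery. Suppose that it may be repeated and that its list size may be tuned at every step. How large can the reduction become?

We answer this question for $n=\Theta(m\ln d)$ noiseless Gaussian measurements of a $d$-dimensional signal with a random support of size $m=d^{\theta+o(1)}$, $0<\theta<1$, and i.i.d. nonzero entries with finite second moment. The threshold is $2\kappa m\ln(d/m)$, where $\kappa$ is an explicit function of the law of the entries. Below it, $d^{o(1)}$ passes miss a constant fraction of the support, for all list sizes up to $m$, adaptive or not. This holds after OMP, after a random initialization, and after any baseline that inspects $md^{o(1)}$ top-scoring columns. Above it, $\lceil\log_2m\rceil$ passes with list size one recover the support, both after OMP and from a random initialization. The fraction of OMP's measurements that LiRE saves is therefore asymptotically $\theta$.

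We also show that, for any fixed signal, LiRE with list size one corrects a small constant fraction of adversarial errors on these designs, and that each pass at least halves their number.

**Index Terms:** Compressed sensing, error-correction, Gaussian design, lower bound, support recovery

## I. Introduction

Let $x^*\in\mathbb R^d$ have a support $s^*$ of size $m$, to be recovered from
$$y=\Phi x^*,\qquad \Phi\in\mathbb R^{n\times d}.$$
List Regression Error-correction (LiRE) [1] refines a support estimate by releasing its features one at a time and choosing each replacement from a list. In the Gaussian simulations of [1], five passes save up to 40% of the measurements needed by OMP, and the combination is more accurate than Basis Pursuit (BP). That paper leaves open the effect of repeated passes and of an adaptive list size. How much can they achieve?

We study this question in the random model of those simulations, with $m=d^{\theta+o(1)}$ and $n$ proportional to $m\ln d$. If the nonzero entries are distributed as $X$, the answer depends on
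$$\kappa=\sup_{u>0}\kappa(u),\qquad \kappa(u)=\frac{\mathbb E[X^2\mathbf 1\{|X|\le u\}]}{u^2}.$$

- Theorem 1 shows that $d^{o(1)}$ passes fail below $2\kappa m\ln(d/m)$ measurements. It covers adaptive list sizes up to $m$, and a class of baselines that contains OMP and random initialization.
- Theorem 2 shows that, for a fixed signal, a pass with list size one halves the errors of every input with at most $\gamma m$ errors, for a constant $\gamma>0$.
- Theorem 3 shows that list size one attains the bound of Theorem 1, with or without OMP.

The list is the main obstacle to the lower bound. A pass with the list size $m/2$ used in [1] fills $m^2/2$ list positions, possibly more than there are features. We prove that, while the residual remains large, only $md^{o(1)}$ distinct features occupy them. The obstacle to the upper bound is that LiRE may select a wrong feature that has already influenced the run, so the usual independence arguments for OMP do not suffice.

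### A. Related works

The only guarantees for LiRE that we know of are those of [1]. To correct $e$ errors they require a restricted isometry constant $\delta_m=O(e^{-1/2})$. For Gaussian designs in our regime, $\delta_m$ stays bounded away from zero, so they certify at most a bounded number of errors. Other replacement algorithms are analyzed in [2]–[4]. These use different update rules, and their guarantees do not transfer to LiRE.

For OMP, Fletcher and Rangan [6], sharpening Tropp and Gilbert [5], proved that $(2+\epsilon)m\ln d$ measurements suffice. A ratio of the same type as $1/\kappa(u)$ governs the sequential detector of [7], which is told the ranking of the magnitudes. The threshold of BP is $(2+o(1))m\ln(d/m)$ [8], [9]. Takeuchi [10] obtained amplitude-dependent thresholds on this scale for Bayesian message passing, with vanishing squared error as the criterion. Lower bounds are known for first-order methods in the proportional regime [11] and for low-degree tests [12]. They do not cover LiRE's sequence of selections.

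We borrow two ideas. Comparing a run with one in which some columns are barred comes from [5], [6]. Lemma 3 is a form of the classical Rademacher–Menshov argument.

### B. Paper organization

Section II states the results, Section III proves them, and Section IV lists what remains open.

### C. Notational conventions

Feature $j$ has column $\phi_j$. It is *true* if $j\in s^*$ and *wrong* otherwise. For a set $S$ of features, $\Phi_S$ is the corresponding submatrix, $x_S$ is $x^*$ with the entries outside $S$ set to zero, and $z^{\perp S}$ is the least squares residual of $z$ on $\Phi_S$. An estimate $s$ has $|s^*\setminus s|$ *errors*. We write
$$\chi_j(r)=\frac{n\langle\phi_j,r\rangle^2}{\|r\|^2},\qquad K(u)=u^{-2}\sum_{i:\,|x^*_i|\le u}(x_i^*)^2 .$$
The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes absolute constants. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. Ties go to the lowest index.

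## II. The Measurement Threshold of LiRE

A *pass* of LiRE takes $m$ features $s[1]<\dots<s[m]$, in ascending order as in [1]. For $i=1,\dots,m$ it performs the following step.

1. Release $s[i]$, leaving $S_i=\{j_1,\dots,j_{i-1}\}\cup\{s[i+1],\dots,s[m]\}$, and compute $r_i=y^{\perp S_i}$.
2. List the $\ell\le m$ features with the largest $|\langle\phi_j,r_i\rangle|$.
3. Regress $y$ on $S_i$ and the list. The *pick* $j_i$ is the listed feature whose coefficient has the largest modulus.

The output is $\{j_1,\dots,j_m\}$, sorted before the next pass. We write $M_i=s^*\setminus S_i$. The exit test $r_i=0$ of [1] is almost surely never met in our model, since $|S_i|<|s^*|$. OMP always means $m$ steps of OMP.

**Model.** The entries of $\Phi$ are i.i.d. $\mathcal N(0,1/n)$. Independently, $s^*$ is uniform of size $m$, and the nonzero entries of $x^*$ are i.i.d. copies of $X$. The law of $X$ is fixed, with $\mathbb P(X=0)=0$ and $\mathbb EX^2<\infty$. For fixed $\theta\in(0,1)$ and $\alpha>0$,
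$$m=d^{\theta+o(1)},\qquad n=(\alpha+o(1))\,2\kappa m\ln d. \tag{1}$$
The value $\alpha=1-\theta$ corresponds to $n\sim2\kappa m\ln(d/m)$.

### A. Necessary conditions for error-correction

A *scoring procedure with budget $N$* knows $y$, may be randomized, and opens at most $N$ features in succession. Before each opening it chooses a measurable function $f$, based on $y$ and on the indices and columns already opened. It then receives the index and column of the unopened feature maximizing $f(j,\phi_j)$. Its computing power is unlimited. When used as a baseline, it outputs $m$ opened features.

OMP and random initialization have budget $m$. CoSaMP with $d^{o(1)}$ iterations has budget $md^{o(1)}$.

**Theorem 1.** *In the model above, let $\alpha<1-\theta$. Run a scoring procedure with budget $md^{o(1)}$, followed by $d^{o(1)}$ passes of LiRE. At each step, the list size may be any number in $\{1,\dots,m\}$ chosen from $y$ and the columns inspected so far.*

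*Fix $u$ with $\kappa(u)>\alpha\kappa/(1-\theta)$. Then w.h.p. the output contains only $o(m)$ true features of magnitude at most $u$. In particular, it has at least $(\kappa-o(1))m$ errors.*

### B. Sufficient conditions for error-correction

The next result needs no assumption on the amplitudes or on the baseline.

**Theorem 2.** *For every $\beta>0$ there is $\gamma\in(0,1/4]$ with the following property. Let $\Phi$ be Gaussian as above, with $m=d^{\theta+o(1)}$ and $n\ge\beta m\ln d$. Let $x^*$ be any fixed vector with exactly $m$ nonzero entries.*

*W.h.p., simultaneously for all $e\le\gamma m$ and all inputs with at most $e$ errors, one pass with $\ell=1$ leaves at most $e/2$ errors. It leaves none if $e\le\gamma\sqrt m$.*

**Theorem 3.** *In the model above, let $\alpha>1-\theta$. Start from the output of OMP, or from any input independent of $\Phi$. Then $p\ge\log_2m$ passes with $\ell=1$ return $s^*$ w.h.p. If $\alpha>1-\theta/2$, one such pass after OMP suffices.*

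To measure the saving we need the threshold of the baseline.

**Proposition 1.** *In the model above, OMP returns $s^*$ w.h.p. if $\alpha>1$, and fails w.h.p. if $\alpha<1$.*

Call $n^*$ a *threshold* if recovery succeeds w.h.p. when $n/n^*$ tends to a constant above one, and fails w.h.p. when it tends to a constant in $(0,1)$.

**Corollary 1.** *In the model above, let $\log_2m\le p\le d^{o(1)}$. The thresholds are as follows, the one for BP being taken from [8], [9].*

| Procedure | Threshold |
|---|---|
| OMP | $2\kappa\,m\ln d$ |
| BP | $2(1-\theta)\,m\ln d$ |
| $p$ passes with $\ell=1$, after OMP or a random initialization | $2\kappa(1-\theta)\,m\ln d$ |

*No choice of list sizes allowed in Theorem 1 lowers the last threshold.*

**Example 1.** For $\pm1$ entries, $\kappa=1$. Repeated LiRE then ties with BP, and below the threshold it finds only $o(m)$ true features. For the Gaussian entries used in [1], $\kappa\approx0.214$, attained at $u\approx1.37$. LiRE then needs about 21% of the measurements of BP. Below its threshold it misses more than 82% of the support, since $\mathbb P(|X|\le1.37)\approx0.83$.

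## III. Analysis

We use two standard facts about an $n\times k$ matrix $\Gamma$ with i.i.d. $\mathcal N(0,1/n)$ entries [13], [14].

**(G1)** If $k\le n$, all singular values of $\Gamma$ lie within $\sqrt{k/n}+t$ of $1$, except with probability $2\exp(-nt^2/2)$.

**(G2)** If $f$ is $\lambda$-Lipschitz for $\|\cdot\|_F$, then $\mathbb P(|f(\Gamma)-\mathbb Ef(\Gamma)|>\lambda t)\le2\exp(-nt^2/2)$. Also, $\Gamma$ is within Frobenius distance $t$ of any given set of probability at least $1/2$, except with probability $\exp(-nt^2/2)$.

For random signals, realize the nonzero values as the first $m$ terms of one i.i.d. sequence and condition on that sequence. Almost surely it has the following properties.

**(X1)** $\|x^*\|^2/m\to\mathbb EX^2$ and $\sup_u|K(u)/m-\kappa(u)|\to0$.

**(X2)** For each $\epsilon>0$ there is $\epsilon'>0$ such that, for large $m$, any $\epsilon'm$ entries have energy (sum of squares) at most $\epsilon m$, and any $\epsilon m$ nonzero entries have energy at least $\epsilon'm$.

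The uniform limit follows from the Glivenko–Cantelli theorem, since $t\mapsto t^2u^{-2}\mathbf 1\{t\le u\}$ has total variation $2$ on $[0,\infty)$. The rest follows from the law of large numbers.

### A. Preliminary lemmas

**Lemma 1.** *The following statements hold w.h.p.*

*(a) Let $W_0$ be independent of $\Phi$, with $|W_0|\le m$. For all $W$ with $|W|\le m$, the singular values of $\Phi_{s^*\cup W_0\cup W}$ are within $C\sqrt{(m+|W|\ln d)/n}$ of $1$.*

*(b) Under (1), there is a constant $b\in(0,1)$ such that $\Phi_B^T\Phi_B$ has spectrum in $[b,1/b]$ whenever $|B|\le2m$.*

*Proof.* Part (a) follows from (G1) and a union bound. So does a constant bound $\|\Phi_B\|\le C_0$ in (b).

If such a $\Phi_B$ has a singular value below $t$, then some point $v$ in a fixed $t/C_0$-net of the unit sphere has $\|\Phi_Bv\|\le2t$. For a given $v$, the chi-square lower tail bounds this probability by $(4t)^n$. The total probability is at most $d^{2m}(3C_0/t)^{2m}(4t)^n$, which tends to zero for a small constant $t$. ∎

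**Lemma 2.** *Suppose that the Gram matrix of $\Phi_{S\cup s^*}$ is within $\delta\le1/10$ of $I$ in operator norm. Let $M=s^*\setminus S\ne\emptyset$, $r=y^{\perp S}$, and $a=\|\Phi_M^Tr\|_\infty$. Then*
$$\big|\|r\|^2-\|x_M\|^2\big|\le\delta\|x_M\|^2,\qquad \frac{1-\delta}{\sqrt{|M|}}\le\frac a{\|x_M\|}\le1+\delta, \tag{2}$$
$$\sum_{i\in M}(|x_i^*|-a)_+^2\le\delta^2\|x_M\|^2, \tag{3}$$
$$a^2\sup_uK(u)\ge(1-C\sqrt\delta)\|r\|^2. \tag{4}$$

*Proof.* Let $A$ be the Schur complement of the $S$ block in the Gram matrix. Its inverse is a principal submatrix of the inverse Gram matrix, so $\|A-I\|\le\delta$. The identities $\Phi_M^Tr=Ax_M$ and $\|r\|^2=x_M^TAx_M$ give (2) and (3).

Entries of magnitude at most $(1+\sqrt\delta)a$ have energy at most $(1+\sqrt\delta)^2a^2\sup_uK(u)$. Every other entry satisfies $|x_i^*|\le(1+\delta^{-1/2})(|x_i^*|-a)$. By (3), those in $M$ have energy at most $4\delta\|x_M\|^2$. This gives (4). ∎

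Let $T=2^q$ and $\Lambda=q+2$. For a path $z=(z_0,\dots,z_T)$ of vectors, define
$$\|z\|_*^2=\|z_0\|^2+\sum_{k=0}^q\sum_{i=1}^{T/2^k}\|z_{i2^k}-z_{(i-1)2^k}\|^2 .$$

**Lemma 3.** *(a) Let $\Pi_0,\dots,\Pi_T$ be coordinate projections in which each diagonal entry changes at most twice. Then $\|(\Pi_tz_t)_t\|_*\le2\Lambda\|z\|_*$.*

*(b) For $\rho>0$, the path splits into at most $1+4\Lambda^2\|z\|_*^2/\rho^2$ pieces of diameter at most $\rho$.*

*Proof.* For (a) it suffices to treat scalar paths. Each $z_t$ is the sum of $z_0$ and at most $q+1$ dyadic increments, so $z_t^2\le\Lambda\|z\|_*^2$. At each scale, at most two dyadic intervals have different projections at their endpoints. Each of these contributes at most $\max_tz_t^2$, and no other contribution increases. Hence the squared norm grows by a factor of at most $1+2\Lambda^2$.

For (b), at most $4\Lambda^2\|z\|_*^2/\rho^2$ dyadic intervals have an increment larger than $\rho/(2\Lambda)$. Cut the path once inside each. Every interval within a remaining piece is a union of at most $2\Lambda$ dyadic intervals with smaller increments. ∎

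The next lemma says that, for an independent column, all the large residuals of a pass behave like $d^{o(1)}$ directions.

**Lemma 4.** *Fix $b,c\in(0,1)$ and $\tau,\epsilon>0$. Let $y\ne0$ and $\Phi_B$ be deterministic, with the spectrum of $G=\Phi_B^T\Phi_B$ in $[b,1/b]$. Let $S_1,\dots,S_m\subseteq B$ be such that the membership of each feature changes at most twice, and put $r_i=y^{\perp S_i}$. If $\phi_j\sim\mathcal N(0,I/n)$ and $d\ge d_0(b,c,\tau,\epsilon)$, then*
$$\mathbb P\big(\exists i:\ \|r_i\|\ge c\|y\|,\ \chi_j(r_i)\ge2\tau\ln d\big)\le d^{-\tau+\epsilon}.$$

*Proof.* Let $T$ be the least power of two with $T\ge m$, and extend the sequence of sets by repetition. Let $\Pi_i$ project on the coordinates in $S_i$. Consider Richardson's iteration
$$z_i^{(0)}=0,\qquad z_i^{(k+1)}=\Pi_i\big((I-bG)z_i^{(k)}+b\Phi_B^Ty\big).$$
Its fixed point is the least squares solution on $S_i$, and $\|I-bG\|\le1-b^2$. Therefore
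$$\|r_i-(y-\Phi_Bz_i^{(k)})\|\le b^{-1}(1-b^2)^k\|y\|.$$
Lemma 3(a) gives $\|z^{(k+1)}\|_*\le2\Lambda(\|z^{(k)}\|_*+\|y\|)$, so $\|z^{(k)}\|_*\le(4\Lambda)^k\|y\|$.

Given $\eta>0$, take $k$ to be a large constant and apply Lemma 3(b). The unit vectors $r_i/\|r_i\|$ with $\|r_i\|\ge c\|y\|$ split into $(\ln d)^{O(1)}$ classes of diameter at most $\eta$. Choose a representative in each class.

Except with probability $2md^{-\tau-1}$, replacing each unit vector by its representative changes its inner product with $\sqrt n\,\phi_j$ by at most $\eta\sqrt{2(\tau+1)\ln d}$. The probability in the statement is thus at most
$$2d^{-\tau}+(\ln d)^{O(1)}d^{-(\sqrt\tau-\eta\sqrt{\tau+1})^2}.$$
A small enough $\eta$ gives the claim. ∎

The sets $S_i$ of a pass satisfy the membership condition, being unions of an increasing and a decreasing sequence.

### B. The lower bound

**Lemma 5.** *Assume (1), and fix $c\in(0,1)$ and $\epsilon\in(0,1-\theta)$. W.h.p. the following holds for every pass, with any input and any list sizes up to $m$. At most $d^{\theta+\epsilon}$ distinct features are listed at the steps with $\|r_i\|\ge c\|y\|$.*

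*Proof.* Condition on $x^*$ and put $\tau=1-\theta-\epsilon/4$.

Fix $S$ of size $m-1$. Given $\Phi_{S\cup s^*}$, the number of features outside $S\cup s^*$ with $\chi_j(y^{\perp S})\ge2\tau\ln d$ is binomial with mean $\mu=d^{\theta+\epsilon/4+o(1)}$. It is smaller than $m$ with probability at most $\exp(-\mu/8)$. There are at most $d^m$ sets $S$. Hence w.h.p. every listed feature, at every possible step, has $\chi_j(r_i)\ge2\tau\ln d$.

Now fix an input and a sequence of picks, among at most $d^{2m}$ possibilities. Let $B$ be the set of features in them. Condition on $\Phi_{B\cup s^*}$, which determines all the $r_i$, and suppose that $\Phi_B$ satisfies the bound of Lemma 1(b).

By Lemma 4, each remaining feature reaches the level $2\tau\ln d$ at some step with $\|r_i\|\ge c\|y\|$ with probability at most $d^{\theta-1+\epsilon/2}$. These events are independent. More than $d^{\theta+\epsilon}/2$ of them occur with probability at most $\exp(-d^{\theta+\epsilon}/2)$. Take the union over the $d^{2m}$ possibilities and add the at most $3m$ features of $B\cup s^*$. ∎

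Given $u$, call a true feature *small* if its magnitude is at most $u$.

**Proposition 2.** *Fix the nonzero values of $x^*$ and let their positions be uniformly random. Let $h<K(u)$ and $N\le d-m$ be positive integers, and let $0<\sigma\le1$. A scoring procedure with budget $N$ opens at least $h$ small features with probability at most*
$$2^m\exp\left(-\sigma h\left[\frac1{1+\sigma}\ln\frac{d-m}N-\frac n{2(K(u)-h)}\right]\right).$$

*Proof.* Label the small entries, and fix a set $A$ of $h$ labels. Consider the *barred run*, which uses the same $y$ but cannot open the small features with labels outside $A$. Let $\mathcal A$ be the event that this run opens all the features labelled by $A$.

If the first $h$ small features opened by the actual run have label set $A$, then the two runs agree up to that point, and $\mathcal A$ occurs. It suffices to bound $\mathbb P(\mathcal A)$ and sum over at most $2^m$ sets $A$.

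Condition on the positions of all nonzero entries outside $A$. Write $y=y_0+y_1$, where $y_1$ is the contribution of the small features. Then $y_1=y_A+\xi$, where $y_A$ is the contribution of $A$ and $\xi$ is Gaussian and independent of the unbarred columns. The coordinates of $(y_A,y_1)$ are $n$ independent Gaussian pairs whose correlation $\rho$ satisfies $\rho^2\le h/K(u)$.

Let $\mathbb Q$ be the law in which $y_1$ keeps its marginal distribution but is independent of the unbarred columns and of the positions of $A$. Under $\mathbb Q$, these positions are uniform among $d-m+h$ possibilities and independent of the barred run. Thus
$$\mathbb Q(\mathcal A)\le\big(N/(d-m)\big)^h .$$

The likelihood ratio $\mathcal L$ of $\mathbb P$ to $\mathbb Q$ is that of $n$ correlated Gaussian pairs to $n$ independent ones. A Gaussian integral gives
$$\mathbb E_{\mathbb Q}\mathcal L^{1+\sigma}=(1-\rho^2)^{-n\sigma/2}(1-\sigma^2\rho^2)^{-n/2}\le\exp\left(\frac{n\sigma(1+\sigma)\rho^2}{2(1-\rho^2)}\right).$$
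By Hölder's inequality,
$$\mathbb P(\mathcal A)\le(\mathbb E_{\mathbb Q}\mathcal L^{1+\sigma})^{1/(1+\sigma)}\,\mathbb Q(\mathcal A)^{\sigma/(1+\sigma)}.$$
The bound $\rho^2/(1-\rho^2)\le h/(K(u)-h)$ completes the proof. ∎

*Proof of Theorem 1.* The baseline and the passes together form a scoring procedure. To find a list, open features in decreasing order of correlation until the last one opened is not among the $\ell$ most correlated opened features. The list is then known, and at most one feature outside it has been opened at this step.

Choose $\zeta,\epsilon,\sigma>0$ so small that $\zeta<\kappa(u)$ and
$$\frac{\alpha\kappa}{\kappa(u)-\zeta}<\frac{1-\theta-2\epsilon}{1+\sigma}.$$
Put $h=\lceil\zeta m\rceil$ and $N=\lfloor d^{\theta+2\epsilon}\rfloor$. By (X1), the bracket in Proposition 2 is at least a positive constant times $\ln d$. So w.h.p. fewer than $h$ of the first $N$ opened features are small.

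Let $S$ consist of $m-1$ of those opened features. Lemma 1(b) gives
$$\|y^{\perp S}\|^2\ge b\|x_{s^*\setminus S}\|^2\ge bu^2(K(u)-h)\ge c^2\|y\|^2$$
for a constant $c>0$, because $\|y\|^2\le\|x^*\|^2/b=O(m)$.

Suppose that an $N$th opening occurs. All steps up to and including the one in which it occurs have $\|r_i\|\ge c\|y\|$. By Lemma 5, the number of openings by the end of that step is at most
$$md^{o(1)}+d^{o(1)}(d^{\theta+\epsilon}+m)<N,$$
a contradiction. Hence the entire run opens fewer than $h$ small features.

Since $\zeta$ can be arbitrarily small, the first claim follows. There are at least $K(u)$ small features, and $\kappa(u)$ can be taken arbitrarily close to $\kappa$. This gives the second claim. ∎

### C. Successive refinement

Fix $x^*$. A *record* with parameters $(w,V,\eta)$ is a deterministic sequence $(j_k,D_k,v_k,\bar v_k)_{k\le w}$ with these properties:

- The $j_k$ are distinct wrong features, and $D_k$ is a set of features with $j_k\notin D_k$.
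- The union $B$ of $s^*$, the $j_k$ and the $D_k$ has at most $3m$ elements.
- The vector $v_k$ is supported on $s^*\setminus D_k$, and $\bar v_k$ is supported on $s^*$.
- $\|v_k\|\le V$, $\|\bar v_k\|\le V$, and $\|v_k-\bar v_k\|\le\eta V$.

Its *summary* is $(j_k,\bar v_k)_{k\le w}$. Define
$$Z_k=\langle\phi_{j_k},(\Phi v_k)^{\perp D_k}\rangle .$$
Each $j_k$ may belong to the other sets $D_{k'}$. The next lemma controls the resulting dependence.

**Lemma 6.** *Fix $0<\eta\le1/50$ and assume $m/n\to0$. Consider at most $\exp(H)$ records with parameters $(w,V,\eta)$, having at most $\exp(\bar H)$ different summaries. Suppose that $w\le\bar H$ and $H\le\eta^2n$. For large $d$, all these records satisfy*
$$\sum_kZ_k^2\le CV^2\,\frac{\bar H+\eta^2H}n,$$
*except with probability $\exp(-H)+\exp(-\bar H)+\exp(-n/4)$.*

*Proof.* Put $Y_k=\langle\phi_{j_k},\Phi\bar v_k\rangle$. By (G1), $\|\Phi_{s^*}\|\le2$ except with probability $\exp(-n/4)$. Given such a $\Phi_{s^*}$, the $Y_k$ are independent centered Gaussians with variances at most $4V^2/n$. A chi-square bound gives $\|Y\|^2\le CV^2\bar H/n$ for all summaries, except with probability $\exp(-\bar H)$.

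It remains to show that a fixed record satisfies
$$\|Z-Y\|\le CV\big(\sqrt{w/n}+\eta\sqrt{H/n}\big) \tag{5}$$
except with probability $\exp(-2H)$.

*Step 1: derivatives.* Regard $Z$ and $Y$ as functions of $G=\Phi_B^T\Phi_B$ on the convex set $\mathcal K=\{G=G^T:\|G-I\|\le1/2\}$. Let $R_k$ be the inverse of the $D_k$ block of $G$, padded with zeros, so that $\|R_k\|\le2$. Let $\mathbf e_j$ denote a coordinate vector, and put $Q_k=I-R_kG$ and $u_k=Q_k\mathbf e_{j_k}$. Then
$$Z_k=u_k^TGQ_kv_k,\qquad Y_k=\mathbf e_{j_k}^TG\bar v_k .$$
Dots will denote derivatives in a direction $\dot G$. From $\dot Q_k=-R_k\dot GQ_k$ and $R_kGQ_k=0$ we get
$$\dot Z_k-\dot Y_k=(u_k-\mathbf e_{j_k})^T\dot GQ_kv_k+\mathbf e_{j_k}^T\dot G(Q_kv_k-\bar v_k).$$
Let $U$ have columns $u_k-\mathbf e_{j_k}$. Since $R_kv_k=0$, we have $\|Q_kv_k-v_k\|\le2V\|G-I\|$. As the $j_k$ are distinct,
$$\|\dot Z-\dot Y\|\le CV\big(\|U\|+\|G-I\|+\eta\big)\|\dot G\|_F. \tag{6}$$
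Likewise, $\dot u_k=-R_k\dot Gu_k$ gives $\|\dot U\|_F\le2(1+\|U\|)\|\dot G\|_F$. Therefore the matrix
$$\Psi=\frac U{1+\|U\|}$$
is a $4$-Lipschitz function on $\mathcal K$, from the Frobenius norm to the operator norm.

*Step 2: $\Psi$ is typically small.* The event $\Omega=\{G\in\mathcal K\}$ has probability $1-o(1)$. Changing the signs of columns preserves $\Omega$ and $\|U\|$. It multiplies the entry $(i,k)$ of $U$ by the product of the signs applied to $i$ and $j_k$. This entry vanishes when $i=j_k$. Hence $\mathbb E[\Psi\mid\Omega]=0$.

For fixed unit vectors $z,z'$, the function $z^T\Psi z'$ is $12$-Lipschitz in $\Phi_B$ on $\Omega$. Extend it to all matrices with the same Lipschitz constant. The extension has conditional mean zero on $\Omega$, so by (G2) its mean is $O(n^{-1/2})$. Applying (G2) over $1/4$-nets of the two unit spheres, each of size at most $9^{3m}$, gives $\|\Psi\|\le C\sqrt{m/n}$ w.h.p. This estimate is uniform over records.

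*Step 3: enlargement.* The column $\phi_{j_k}$ is independent of $\Phi_{D_k\cup s^*}$. Thus $\mathbb EZ_k^2$ and $\mathbb EY_k^2$ are at most $V^2/n$. By Markov's inequality, (G1) and Step 2, the set of matrices for which
$$\|G-I\|\le\eta,\qquad\|\Psi\|\le\eta,\qquad\|Z-Y\|\le4V\sqrt{w/n}$$
has probability at least $1/2$.

By (G2), except with probability $\exp(-2H)$, the matrix $\Phi_B$ is within $2\sqrt{H/n}$ of a member of this set. Their Gram matrices are then at Frobenius distance at most $6\sqrt{H/n}\le6\eta$. On the segment between them, $\|G-I\|\le7\eta$ and $\|\Psi\|\le25\eta$, so $\|U\|\le50\eta$. Integrating (6) along the segment proves (5). ∎

*Proof of Theorem 2.* We will choose a small $\eta\le1/100$ and a large integer $R\ge3$, and then a small $\gamma\le\min\{1/4,1/R\}$, all depending only on $\beta$. By Lemma 1(a), w.h.p. the Gram matrix of $\Phi_{s^*\cup W}$ is within $\eta$ of $I$ for all $|W|\le2\gamma m$. We work on this event. It suffices to treat integers $e\ge1$.

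*Step 1: a window with many wrong picks.* The errors of the output are as numerous as the wrong picks. Suppose that there are more than $e/2$, and stop the pass at wrong pick number $\lfloor e/2\rfloor+1$. Up to that step, $S_i$ has at most $3e/2$ wrong features, and $|M_i|\le3e$.

Divide these steps into at most $2m/L$ windows of length at most $L=Re$. Some window contains at least
$$w=\lceil eL/(4m)\rceil\le e$$
wrong picks. Select $w$ of them. Divide the window into at most $\lceil R/\eta^2\rceil$ blocks of at most $\lceil\eta^2e\rceil$ steps.

*Step 2: the record.* Suppose that the $k$th selected pick occurs at step $i$. Let $a=\|\Phi_{M_i}^Tr_i\|_\infty$, and let $\lambda_k$ be the integer power of two in $[a,2a)$. Let $\bar M$ be the set of missing true features at the first step of the block containing $i$. Set
$$D_k=S_i,\qquad v_k=x_{M_i}/\lambda_k,\qquad\bar v_k=\operatorname{clip}(x_{\bar M}/\lambda_k),$$
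where clip truncates each entry to $[-1,1]$.

By (2) and $|\bar M|\le3e$, both vectors have norm at most $V=2\sqrt e$. By (3), $\|v_k-\operatorname{clip}(v_k)\|\le\eta V$. The sets $M_i$ and $\bar M$ differ in at most $2\eta^2e$ features, so $\|v_k-\bar v_k\|\le2\eta V$.

Together with the selected picks, this is a record with parameters $(w,V,2\eta)$. Each selected pick has correlation at least its value of $a$, so $|Z_k|\ge1/2$ and
$$\sum_kZ_k^2\ge\frac w4\ge\frac{eL}{16m}. \tag{7}$$

*Step 3: counting.* Consider all records that can arise in this way, for the given $x^*$ and $e$. By (2), $\lambda_k$ is within a factor $4\sqrt m$ of the magnitude of some nonzero entry of $x^*$. It therefore has at most $d^2$ possible values.

A record is determined by the symmetric difference $S_i\triangle s^*$ at the start of the window, the releases and picks in the window, the selected steps, and the $\lambda_k$. Thus we may take $H=CL\ln d$.

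There are far fewer summaries. Since the input is sorted, the true features released in the window are determined by two endpoints and the at most $e$ true features absent from the input. Together with the features missing at the start of the window, they form a set of size at most $2L$, with at most $d^{Ce}$ possibilities.

Every $\bar M$ is a subset of this set. Choosing one for each block gives at most $2^{2L\lceil R/\eta^2\rceil}\le d^e$ possibilities for large $d$. The selected features, their blocks and the $\lambda_k$ have at most $d^{Ce}$ possibilities. Thus we may take $\bar H=Ce\ln d$.

*Step 4: conclusion.* For small $\gamma$ we have $H\le\eta^2n$. Lemma 6 and a union bound over $e$ show that w.h.p. all these records satisfy
$$\sum_kZ_k^2\le\frac C\beta\left(\frac1R+\eta^2\right)\frac{eL}m .$$
For large $R$ and small $\eta$, this contradicts (7).

Finally, if $e\le\gamma\sqrt m$ then $w=1$. Stopping at the first wrong pick gives the same contradiction. ∎

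### D. Reaching the correctable range

Let $W_0$ be an input independent of $\Phi$, and consider the first pass with $\ell=1$. OMP is the same process with $W_0=\emptyset$ and $S_i=\{j_1,\dots,j_{i-1}\}$. In both cases, call the features outside $s^*\cup W_0$ *foreign*.

**Lemma 7.** *Let $\alpha>1-\theta$ and $\epsilon>0$. In either process, w.h.p. at most $d^{1-\alpha+\epsilon}$ picks are foreign.*

*Proof.* Condition on $x^*$ and $W_0$. We may assume that $1-\alpha+\epsilon<\theta$ and $\epsilon<\alpha$. Consider a step preceded by at most $m/\ln d$ foreign picks. By Lemma 1(a), Lemma 2 applies with $\delta=o(1)$. By (4) and (X1), the pick $j$ satisfies $\chi_j(r_i)\ge(2\alpha-o(1))\ln d$.

By (2) and (X2), there is a constant $c>0$ such that $\|r_i\|<c\|y\|$ implies $|M_i|\le\alpha\kappa m/3$. In that case (2) gives $\chi_j(r_i)\ge4\ln d$. So the pick satisfies one of two conditions:

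1. $\|r_i\|\ge c\|y\|$ and $\chi_j(r_i)\ge2(\alpha-\epsilon/4)\ln d$;
2. $\chi_j(r_i)\ge4\ln d$.

For a foreign $j$, consider the run with $j$ barred. It is independent of $\phi_j$ and agrees with the actual run until $j$ is picked.

In the barred run, condition 2 holds at some step with probability at most $2md^{-2}$. So w.h.p. it holds for no foreign $j$. By Lemma 4, the probability that the columns used by the barred run satisfy Lemma 1(b) and that condition 1 holds at some step is at most $d^{-\alpha+\epsilon/2}$. By Markov's inequality, w.h.p. at most $d^{1-\alpha+\epsilon}$ foreign features have this property.

Each of the first $\lfloor m/\ln d\rfloor$ foreign picks must be one of these features. Since $d^{1-\alpha+\epsilon}=o(m/\ln d)$, the lemma follows. ∎

*Proof of Theorem 3.* Take $\gamma$ from Theorem 2 with $\beta=\alpha\kappa$. By Lemma 7, OMP makes $o(m)$ errors, and $o(\sqrt m)$ errors if $\alpha>1-\theta/2$. Theorem 2 gives both claims about OMP.

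For an independent input $W_0$, it suffices to show that the first pass leaves at most $\gamma m\le m/4$ errors. By Lemma 7, w.h.p. it makes at most $m/\ln d$ foreign picks. Hence Lemma 2 applies throughout the pass with $\delta=o(1)$. It remains to control the picks in $W_0\setminus s^*$.

Call step $i$ *heavy* if $|M_i|\ge\gamma m/3$. By (2) and (X2), the pick at a heavy step has $\langle\phi_{j_i},r_i\rangle^2\ge c_1$, for a constant $c_1>0$.

Fix a small $\eta$. Then choose $\zeta>0$ so small that, with $L=\lceil\zeta m\rceil$, any $2L$ entries have energy at most $\eta^2\|x^*\|^2$, and $2L\ln d\le\eta^2n$. Divide the pass into at most $2m/L$ windows of length at most $L$.

Suppose that a window contains $w=\lceil\gamma L/6\rceil$ heavy steps with picks in $W_0\setminus s^*$. Order these picks by feature index. For the one made at step $i$, set $D_k=S_i$ and $v_k=x_{M_i}$. Set $\bar v_k=x_{\bar M}$, where $\bar M$ is the missing set at the start of the window. This is a record with parameters $(w,\|x^*\|,\eta)$, and
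$$\sum_kZ_k^2\ge c_1\gamma L/6 .$$

The first set $S_i$ of the window consists of a subset of $s^*\cup W_0$ and at most $m/\ln d$ foreign features. It has $\exp(O(m))$ possibilities. The window, its picks and the selected steps have at most $m(2d)^L$ possibilities. So $H=2L\ln d$ is admissible. A summary is determined by a subset of $W_0$ and a subset of $s^*$, so $\bar H=2m$ is admissible.

Lemma 6 now gives $\sum_kZ_k^2\le(C_1\eta^2+o(1))L$ w.h.p., where $C_1$ depends only on $\alpha$ and the law of $X$. For small $\eta$ this is a contradiction. Thus the heavy steps make at most $\gamma m/3+o(m)$ wrong picks in total.

If some step is not heavy, consider the last such step $i$. All earlier wrong picks lie in $S_i$, so there are fewer than $\gamma m/3$ of them. All later steps are heavy. In either case, the output has at most $2\gamma m/3+o(m)$ errors. ∎

*Proof of Proposition 1.* The case $\alpha>1$ follows from Lemma 7.

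Let $\alpha<1$, and run OMP with all wrong features barred. Lemma 2 applies with some $\delta=o(1)$. Let $a_i$ be the largest correlation at step $i$, and let $\xi_1\ge\xi_2\ge\cdots$ be the magnitudes of the entries of $x^*$. We claim that, uniformly in $t\le m$,
$$\sum_{i\le t}a_i^2=\sum_{i\le t}\xi_i^2+o(m). \tag{8}$$

Step $i$ reduces the squared residual by at least $a_i^2/(1+\delta)$. Together with (2), this gives the upper bound in (8). For the lower bound, put $g=\lceil\delta m\rceil$. If $i+g\le m$, at least $g$ of the $i+g$ largest entries are missing at step $i$. Then (3) gives
$$a_i\ge\xi_{i+g}-\delta\|x^*\|/\sqrt g=\xi_{i+g}-o(1).$$
The $g$ largest entries have energy $o(m)$ by (X2), which proves (8).

Choose $u$ and $\epsilon>0$ with $\kappa(u)-\epsilon>\alpha\kappa$. Let $t_0$ be the number of magnitudes above $u$. By (8), some step $i\in(t_0,t_0+\epsilon m]$ has $a_i^2\le u^2+o(1)$. At that step, $\|r_i\|^2\ge(1-\delta)u^2(K(u)-\epsilon m)$. Therefore
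$$\max_{j\in s^*}\chi_j(r_i)\le\left(\frac{2\alpha\kappa}{\kappa(u)-\epsilon}+o(1)\right)\ln d,$$
and the constant is smaller than $2$.

The wrong columns are independent of the barred run, so w.h.p. $\max_{j\notin s^*}\chi_j(r_i)=(2+o(1))\ln d$. The actual run thus makes a wrong pick at or before step $i$. ∎

## IV. Concluding Remarks

In the noiseless Gaussian model with $m=d^{\theta+o(1)}$, repeated LiRE has threshold $2\kappa m\ln(d/m)$. Once $\log_2m$ passes are allowed, the leading constant is not improved by longer lists up to $m$, by adaptive list sizes, by $d^{o(1)}$ further passes, or by starting from OMP. Several questions remain.

- We have not shown that BP is a scoring procedure with a small budget. Theorem 1 therefore does not cover LiRE after BP.
- Theorems 2 and 3 use list size one. We have not proved that longer lists attain the threshold, nor that a bounded number of passes does.
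- The simulations of [1] take $m$ proportional to $d$, so our formulas are not numerical predictions for them. That regime is open, as is the threshold under noise.
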